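# Arbitrary compact sets of minimizers for Lions' problem in $L^1(\mathbb R^N)$, $N\ge 3$. The case of superquadratic powers

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — For the energy $\int u^p-\frac12\iint f(x-y)u(x)u(y)$ at fixed mass, the concentration-compactness principle shows that strict subadditivity makes the set of minimizers compact up to translations. We prove that, for $N\ge3$ and $p>2$, this conclusion is optimal. Every nonempty compact metric space is homeomorphic to the set of minimizers modulo isometries, for some nonnegative radial kernel $f\in C_c^\infty(\mathbb R^N)$ for which strict subadditivity holds. For $1<p\le2$, under the hypotheses of Lions' theorem, this set is finite-dimensional. With even kernels, and modulo translations and $x\mapsto-x$, finite dimension is then the only further restriction.

RÉSUMÉ. — Pour $N\ge3$ et $p>2$, tout espace métrique compact non vide est homéomorphe à l'ensemble des minima, modulo les isométries, d'un problème de Lions strictement sous-additif à noyau radial, positif et régulier. Pour $1<p\le2$, sous les hypothèses du théorème de Lions, cet ensemble est de dimension finie.

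*Key-words:* Concentration-compactness principle, set of minimizers, aggregation-diffusion energy, linkages.

## INTRODUCTION

The first application of the concentration-compactness principle in P. L. Lions [13] is a class of problems whose model case is

$$(1)\qquad I_\lambda=\inf\Big\{\mathcal E(u)\ \Big/\ u\in L^1\cap L^p(\mathbb R^N),\ u\ge0,\ \int u=\lambda\Big\},$$

$$\mathcal E(u)=\int u^p\,dx-\frac12\iint f(x-y)u(x)u(y)\,dx\,dy .$$

When $I_\lambda$ is strictly subadditive, the minimizers form a nonempty set which is compact up to translations. It is this set as a whole that is shown to be stable by arguments of the Cazenave-Lions type [4]. One would therefore like to know more about it. Once the symmetries are factored out, is it finite, or at least locally connected, or finite-dimensional?

We show that, for $N\ge3$ and $p>2$, *it can be any nonempty compact metric space*, for instance a Cantor set, a solenoid or the Hilbert cube. The kernel can be taken nonnegative, radial, smooth and compactly supported. We also show that *the exponent $2$ is the exact threshold*: for $p\le2$, under Lions' hypotheses, the set is finite-dimensional. Every nonempty finite-dimensional compact metric space still occurs for $p\le2$ if the kernel is only required to be even.

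Let us recall what is known. For strictly decreasing radial kernels, under regularity assumptions, minimizers are radial (Carrillo, Hittmeir, Volzone and Yao [3]). They are unique if $p\ge2$, while for $p<2$ there may be an infinite sequence of steady states of the same mass (Delgadino, Yan and Yao [7]). A curve of minimizers appears in the dilation-invariant case [2], where it comes from a symmetry and compactness fails. For non-monotone radial kernels, Lim and Seo [12] obtain a non-radial minimizer which is unique up to isometries. Without the term $\int u^p$, see Shu [15] for symmetry breaking, and Davies, Lim and McCann [6] for a kernel whose centered minimizing measures form an infinite-dimensional convex set. Potentials with one prescribed ground state of finitely many particles are designed by Cohn and Kumar [5]. We know of no earlier result prescribing the topology of the set of minimizers of (1).

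Our minimizers consist of infinitely many round droplets accumulating at a point. The droplets exert no force on each other, and the kernel confines their mutual distances to given intervals. Their centers thus form an infinite mechanical linkage. The universality of finite linkages goes back to Kempe; see Kapovich and Millson [9] and King [10]. Their theorems concern semi-algebraic sets and labelled joints, and we do not use them. A radial kernel does not see labels, it acts inside the droplets as well as between them, and all densities compete in (1).

Section II builds a linkage which can be recognized from its unlabelled distances. Sections III and IV show that a suitable kernel forces minimizers to assemble it. Section V treats the case $p\le2$.

## I. SETTING OF THE PROBLEM AND MAIN RESULTS

Throughout, $N\ge3$. We take $\lambda=1$; other masses reduce to this one by multiplying $u$ and $f$ by constants. For (1), the hypotheses of [13] read

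$$(2)\qquad f\ge0,\quad f\in M^q(\mathbb R^N)\ \text{(weak }L^q),\quad 1<q<\infty,\quad p>1+1/q .$$

A nonnegative $f\in C_c^\infty$ satisfies (2), with $q$ large, for every $p>1$. Under (2), one has $I_\alpha\le0$ for all $\alpha$, and minimizing sequences are bounded in $L^p$ [13, Remark II.3]. By [13, Theorem II.1], they are all relatively compact in $L^1$ up to translations if and only if

$$\text{(S.2)}\qquad I_1<I_\alpha+I_{1-\alpha}\qquad\forall\alpha\in\,]0,1[ .$$

Let $\mathcal M$ be the set of minimizers. Let $\mathcal G$ be the group of all isometries of $\mathbb R^N$, and $\mathcal G_0$ the group of maps $x\mapsto\pm x+a$. The energy is always invariant under $\mathcal G_0$, and under $\mathcal G$ if $f$ is radial. The quotients of $\mathcal M$ carry the distance $\inf_g\|u-v\circ g\|_{L^1}$, and they are compact under (2) and (S.2).

THEOREM I.1. — *Let $N\ge3$, $p>2$, and let $X$ be a nonempty compact metric space. There exists a radial $f\in C_c^\infty(\mathbb R^N)$, $f\ge0$, such that* (S.2) *holds and $\mathcal M/\mathcal G$ is homeomorphic to $X$. Moreover no minimizer is invariant under an isometry other than the identity.*

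THEOREM I.2. — *Let $N\ge3$ and $1<p\le2$.*

1) *Under* (2) *and* (S.2), *the space $\mathcal M/\mathcal G_0$ has finite topological dimension. So has $\mathcal M/\mathcal G$ if $f$ is radial.*

2) *For every nonempty compact metric space $X$ of finite topological dimension, there exists an even $f\in C_c^\infty(\mathbb R^N)$, $f\ge0$, such that* (S.2) *holds and $\mathcal M/\mathcal G_0$ is homeomorphic to $X$.*

REMARK I.1. — For $j(t)=t^p$, the inequality $p\le2$ is the condition $j(\theta t)\le\theta^2j(t)$, $\theta\ge1$, which serves in [13, Corollary II.1] to verify (S.2). It turns out to decide also whether the set of minimizers must be finite-dimensional.

REMARK I.2. — Our kernels are not monotone. The last assertion of Theorem I.1 gives a negative answer to the question on spherical symmetry in [13, Remark II.2], but symmetry breaking as such is not new [12], [15]. We do not know whether part 2) of Theorem I.2 holds with radial kernels and $\mathcal G$, or whether Theorem I.1 holds for $N\le2$.

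We write $Q_w(u)=\iint w(x-y)u(x)u(y)\,dx\,dy$, and use the same notation for measures. A radial function is identified with its profile, and $B_R=B(0,R)$.

## II. LINKAGES

### II.1. Sets recognized from their distances.

For a finite set $S\subset\mathbb R^N$, let $D(S)$ be the set of distances between distinct points of $S$. By compactness there is $\varepsilon_N\in\,]0,\frac12[$ such that points whose mutual distances lie in an interval $[\ell,(1+\varepsilon_N)\ell]$, $\ell>0$, are affinely independent. In particular there are at most $N+1$ of them.

A *base* is a set $A$ of $N+1$ such points with pairwise different distances. Its *size* $\ell$ is the least of these distances. The only isometry preserving a base is the identity.

A finite set $S\supset A$ is called *$A$-rigid* if:

(R1) different pairs of points of $S$ have different distances;

(R2) if $t_0,\dots,t_N\in\mathbb R^N$ have their mutual distances in $D(A)$, and $|y-t_k|\in D(S)$ for all $k$, then some isometry maps $\{t_0,\dots,t_N\}$ onto $A$ and $y$ into $S$.

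The set $A$ itself is $A$-rigid, (R2) being vacuous. Generic configurations are known to be determined by their unlabelled distances (Boutin and Kemper [1]). We need a version that allows repeated use of a distance, and collinear points.

LEMMA II.1. — *Let $S$ be $A$-rigid. There is a nonzero polynomial $\Pi$ on $\mathbb R^N$ such that $x\notin S$ and $S\cup\{x\}$ is $A$-rigid whenever $\Pi(x)\ne0$. It does not vanish identically on any line through a point of $S\setminus A$.*

*Proof.* — We list the factors of $\Pi$. Let $\mathcal F$ consist of the constants $d^2$, $d\in D(S)$, and the polynomials $|x-z|^2$, $z\in S$. For (R1), we take the members of $\mathcal F$ and the differences of distinct members. These factors are acceptable, since $|x-z|^2-|x-z'|^2$ vanishes at no point of $S$ when $z\ne z'$.

In (R2) there are finitely many ordered simplices $T=(t_k)$ up to isometry. The differences $|y-t_k|^2-|y-t_0|^2$ are affine coordinates for $y$. Hence there is a polynomial $\Pi_T$ such that the system $|y-t_k|^2=r_k$, $0\le k\le N$, is solvable exactly when $\Pi_T(r_0,\dots,r_N)=0$. We substitute members of $\mathcal F$ for the $r_k$.

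If all the $r_k$ are constants, (R2) for $S$ applies and no factor is needed. If some but not all are constants, the resulting polynomial is nonzero for large $|x|$ by the triangle inequality, and we take it as a factor.

There remains the case $r_k=|x-z_k|^2$ for all $k$. If $|z_k-z_l|=|t_k-t_l|$ for all $k,l$, then $\{z_k\}=A$ by (R1). The isometry $t_k\mapsto z_k$ then maps $y$ to $x$, and no factor is needed. Otherwise we take the polynomial as a factor, and examine its zeros in $S$.

- If it vanishes at $z_k$, then $y=t_k$, so $|z_k-z_l|=|t_k-t_l|$ for all $l$. This forces $z_k\in A$, and it cannot happen for every $k$.
- If it vanishes at $x\in S\setminus\{z_0,\dots,z_N\}$, then (R2) and (R1) give an isometry $g$ with $\{gy,gt_k\}=\{x,z_k\}$ for all $k$. Thus $x=gy$ and $z_k=gt_k$, which was excluded.

So this factor is nonzero and has no zero in $S\setminus A$. ∎

We call $(A,L,P)$ *admissible* if the following hold:

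- $L$ and $P$ are disjoint finite sets, $A\subsetneq L$ is a base of size $\ell$, and $0\in P\subset B_{\ell/6}$;
- $S=L\cup P$ is $A$-rigid;
- two distinct points of $S$, not both in $A$ and not both in $P$, are more than $3\ell$ apart.

### II.2. An infinite linkage with prescribed configuration space.

PROPOSITION II.1. — *Let $X$ be a nonempty compact metric space. One can choose finite sets $L_n\supset A_n$ and decreasing numbers $\rho_n>0$, in the order $L_1,L_2,\rho_1,L_3,\rho_2,\dots$, and afterwards compact intervals (possibly points)*

$$(3)\qquad J_{ab}\subset\big[\,|a-b|-\rho_n,\ |a-b|+\rho_n\big],\qquad a\in L_n,\quad b\in L_n\cup L_{n+1},\quad b\ne a,$$

*with the following properties.*

*i) Each triple $(A_n,L_n,L_{n+1}\cup\{0\})$ is admissible. When its turn comes, $\rho_n$ may be any sufficiently small number, and $L_n$ may be placed in any given ball centered at $0$.*

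*ii) There is a continuous injection $t\mapsto x(t)=(x_a(t))_{a\in\bigcup L_n}$, defined on $X$, with $|x_a(t)-a|\le\rho_n/2$ on $L_n$ and $x_a(t)=a$ on $A_1$.*

*iii) The families $(x_a)$ satisfying $|x_a-x_b|\in J_{ab}$ for all pairs in* (3) *are exactly the images of the $x(t)$ under isometries.*

*Proof.* — We embed $X$ in $[0,1]^{\mathbb N}$ and denote by $X_n$ its projection on the first $n$ coordinates. A *bar* between $a$ and $b$ prescribes $|x_a-x_b|$; its length is $|a-b|$ unless otherwise stated. Some points, including those of the bases, are called *fixed*. In Steps 1 and 2 we assume $x_a=a$ for these points. Let $e_1,e_2,e_3$ be the first three coordinate vectors, with indices taken modulo $3$.

*Step 1: Cranks.* The level $L_n$ contains $N-1$ fixed points which affinely span $\{e_{n-1},e_n\}^\perp$. It also contains $n$ *cranks* $y_{n,k}=r_{n,k}e_n$, with $r_{n,k}>0$ and $1\le k\le n$, each joined by bars to these $N-1$ points. A crank thus moves on the circle

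$$y_{n,k}(s)=r_{n,k}(\cos s\ e_n+\sin s\ e_{n-1}).$$

We have $y_{n,k}(s)\cdot y_{n+1,k}(s')=r_{n,k}r_{n+1,k}\cos s\sin s'$. For any small $\kappa>0$, a bar of suitable length between these two cranks therefore imposes

$$(4)\qquad \cos s\,\sin s'=\kappa .$$

*Step 2: Chains.* A *chain* of level $n$ consists of distinct points $z_0,\dots,z_{n+1}$, in this order on a line with unit direction $v$. Its two ends are fixed. We also use $N-2$ further fixed points $b_i$. We choose these points so that, for $1\le k\le n$, the vectors $v$, $z_k-y_{n,k}$, $z_k-b_1,\dots,z_k-b_{N-2}$ form a basis and $(z_k-y_{n,k})\cdot e_{n-1}\ne0$.

Let $s^*\in\mathbb R^n$ be small. For $1\le k\le n$ we join $z_k$ by bars to $z_{k-1}$ and to the $b_i$. We join it to the $k$-th crank by a bar of length $|z_k-y_{n,k}(s_k^*)|$.

By the implicit function theorem, for small crank angles $s\in\mathbb R^n$ these equations have a unique solution $(z_k+\zeta_k)_{1\le k\le n}$ in a fixed neighborhood of $(z_k)$. It is smooth in $(s,s^*)$, and $\zeta=0$ when $s=s^*$. Hence $|\zeta|\le C|s-s^*|$. Conversely $|s_k-s_k^*|\le C|\zeta_k|$, because $|z_k-y_{n,k}(\cdot)|$ has nonzero derivative at $0$.

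Put $\zeta_0=\zeta_{n+1}=0$, $l_k=|z_k-z_{k-1}|$ and $E_k=l_kv+\zeta_k-\zeta_{k-1}$. We have $|E_k|=l_k$ for $k\le n$, and $\sum E_k\cdot v=\sum l_k$. So the elongation $H=|E_{n+1}|-l_{n+1}$ of the last link is

$$H=\sum_{k=1}^{n+1}\big(|E_k|-E_k\cdot v\big)=\sum_{k=1}^n\frac{|\zeta_k-\zeta_{k-1}|^2}{2l_k}+\big(|E_{n+1}|-E_{n+1}\cdot v\big).$$

The last term lies between $0$ and $C|\zeta_n|^2$. Therefore, for small $s,s^*$ and some $c>0$,

$$(5)\qquad c\,|s-s^*|^2\le H\le cK_n^2\,|s-s^*|^2 .$$

We fix one model of this arrangement for each $n$, with all its points distinct and nonzero. The same $K_n$ serves for all arrangements of this type close enough to the model, and for their dilates.

*Step 3: Placing the levels.* Cover the compact set $\{t\in[0,1]^n/\operatorname{dist}(t,X_n)\ge1/n\}$ by finitely many open balls of radius $e^{-6}/(nK_n)$, with centers $t^*$ in that set. For each center we take a slightly translated copy of the model chain, so that all points are distinct.

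We add a base $A_n$, of size $\ell_n$ so small that all the other distances, including those to $0$, exceed $4\ell_n$. We then shrink the whole figure into the prescribed ball, and into $B_{\ell_{n-1}/6}$ if $n\ge2$.

It remains to obtain rigidity by small displacements. Assume inductively that $L_{n-1}\cup\{0\}$ is $A_{n-1}$-rigid; for $n=1$ we ignore the conditions involving level $n-1$. Rigidity is a semi-algebraic condition, invariant under translations. By Lemma II.1 and Fubini's theorem, for almost every base $A_n$ the set $A_n\cup\{0\}$ is $A_n$-rigid and $L_{n-1}\cup A_n\cup\{0\}$ is $A_{n-1}$-rigid.

We then add the other points one at a time, keeping both properties by Lemma II.1. The chain points $z_k$, $k\ge1$, are chosen on the line through the point $z_0$ already placed, with direction $v$. Every other point is moved along the line joining it to $0$. This gives i).

We take $\rho_n$ so small that the following holds. If the distances from $x_a$ to the points of $A_n$ are within $\rho_n$ of those from $a$, for all $a\in L_n$, then:

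- the chains lie in the neighborhoods of uniqueness of Step 2;
- the crank angles lie in an interval about $0$, contained in $]-\pi/6,\pi/6[$, on which the distance from $y_{n,n}(s)$ to a chosen point of $A_n\setminus e_{n-1}^\perp$ is strictly monotone.

*Step 4: Choice of the intervals.* We join by a bar any two fixed points of the same level or of consecutive levels, and we install the bars of Steps 1 and 2. We now choose small amplitudes $\delta_n>0$ successively.

We confine the angle of $y_{n,n}$ to $[\delta_n,2\delta_n]$ by means of its distance to the chosen point of $A_n$, and write this angle as $s_{n,n}=\delta_n(1+t_n)$ with $t_n\in[0,1]$. For $k<n$ we link $y_{n-1,k}$ to $y_{n,k}$ by (4). The angle $s_{n,k}$ of the latter is then a positive increasing function of $t_k$, which tends uniformly to $0$ with $\kappa$. We take the least $\kappa$ for which its range has length $\delta_n$. All angles of level $n$ then tend to $0$ with $\delta_n$.

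For angles in $]0,\pi/6]$, (4) gives

$$\frac{ds'}{ds}=\tan s\,\tan s',\qquad \frac{d\log\tan s'}{d\log\tan s}=\frac{\sin^2s}{\cos^2s'}\le\frac12 .$$

The oscillation of $\log\tan s_{k,k}$ is at most $1$, so that of $\log\tan s_{n,k}$ is at most $2^{k-n}$. By the chain rule, that of $\log(ds_{n,k}/dt_k)$ is at most $3$. Hence

$$(6)\qquad e^{-3}\delta_n\le ds_{n,k}/dt_k\le e^3\delta_n .$$

For the chain attached to $t^*$ we take $s_k^*=s_{n,k}(t_k^*)$, and we impose on its last link the condition $H\ge c\,(e^{-3}\delta_n/n)^2$. Let $t^{(n)}=(t_1,\dots,t_n)$. By (5) and (6), this condition holds if $|t^{(n)}-t^*|\ge1/n$, and fails if $|t^{(n)}-t^*|<e^{-6}/(nK_n)$.

We take $\delta_n$ so small that Step 2 applies and that the positions $x_a(t)$, $a\in L_n$, defined by the bars stay within $\rho_n/2$ of $a$. Finally, $J_{ab}$ is the interval in (3), intersected with the constraint placed on the pair, if there is one.

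*Step 5: Conclusion.* For $t\in X$, the family $x(t)$ satisfies all the constraints, and ii) is clear.

Conversely, let $(x_a)$ satisfy them. Since each level contains a base, a single isometry brings all the fixed points back to their places. By the choice of the $\rho_n$, we then have $x=x(t)$ for some $t\in[0,1]^{\mathbb N}$. The chains force $\operatorname{dist}(t^{(n)},X_n)<1/n$ for all $n$, so $t\in X$. ∎

## III. LOCALIZATION AND DROPLETS

### III.1. The localization lemma.

Let $(A,L,P)$ be admissible, $S=L\cup P$ and $D_0=D(S)\cup\{0\}$. We use indices $i,j\in L\cup\{*\}$, all the points of $P$ having the index $*$. For small $\alpha'\in\,]0,\frac1{N+1}[$ we define $\alpha>0$ by $N\alpha=1-(N+1)\alpha'^2\,\#(L\setminus A)$. We define a symmetric matrix $c^0$ by

$$c^0_{ii}=1,\qquad c^0_{ab}=-\alpha\quad(a\ne b\text{ in }A),\qquad c^0_{ab}=-\alpha'\quad(a\in A,\ b\in L\setminus A),$$

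the other entries being $0$.

Let $\bar m_a=1$ on $A$ and $\bar m_a=(N+1)\alpha'$ on $L\setminus A$. Then $\sum_{b\in L}c^0_{ib}\bar m_b=0$ for every $i$, whence

$$\sum c^0_{ij}\tau_i\tau_j=\tau_*^2+\sum_{\{a,b\}\subset L}|c^0_{ab}|\,\bar m_a\bar m_b\Big(\frac{\tau_a}{\bar m_a}-\frac{\tau_b}{\bar m_b}\Big)^2 .$$

Consequently there is $\gamma>0$ such that

$$(7)\qquad \sum c^0_{ij}\tau_i\tau_j+\Big(\sum\tau_i\Big)^2\ge3\gamma|\tau|^2 .$$

By (R1), we may define $W^0$ on $D_0$ by $W^0(|x-y|)=c^0_{ij}$, where $i,j$ are the indices of $x,y\in S$.

LEMMA III.1. — *Fix $\alpha'$ small enough, depending on $S$, and let $r>0$. The following holds for all sufficiently small $\rho>0$. Let $w$ be radial, bounded and continuous, with*

$$(8)\qquad w(s)\ge W^0(d)-\rho\ \text{ if }|s-d|\le3\rho,\ d\in D_0;\qquad w(s)\ge1/\rho\ \text{ if }\operatorname{dist}(s,D_0)\ge3\rho .$$

*Let $\nu$ be a probability measure with $Q_w(\nu)\le\rho$ and $w*\nu\le3p$ on $\operatorname{Supp}\nu$. Then an isometric image of $\operatorname{Supp}\nu$ lies in $S+B_r$.*

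*Proof.* — *Step 1: A discrete problem.* This step is in the spirit of Motzkin and Straus [14]. Let $\nu$ be a probability measure whose support $Y$ has all its distances in $D_0$, and assume $Q_{W^0}(\nu)\le0$. We claim that $Y$ contains an isometric copy of $A$.

The cardinality of $Y$ is bounded by a number $K$ depending only on $S$. By admissibility, $|x-y|<\ell/3$ and $|x-y|\le3\ell/2$ are equivalence relations on $Y$. We call their classes *atoms* and *blocks* respectively. Points in different atoms of one block have their distance in $D(A)$.

For $\alpha'=0$, different blocks do not interact, and a block with $k$ atoms of masses $\nu_i$ contributes

$$\frac1N\Big[(N+1)\sum\nu_i^2-\Big(\sum\nu_i\Big)^2\Big]\ge\frac{N+1-k}N\sum\nu_i^2 .$$

If every block had $k\le N$, we would get $Q_{W^0}(\nu)\ge1/(NK)$ for $\alpha'=0$, hence $Q_{W^0}(\nu)>0$ for small $\alpha'$. So $Y$ contains a set $T$ of $N+1$ points with mutual distances in $D(A)$.

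If $Y=T$, then $Q_{W^0}(\nu)\ge(1-N\alpha)/(N+1)>0$. So $Y$ has another point, and (R2) proves the claim.

*Step 2: Passage to the limit.* Suppose that the lemma fails for $\rho_k\to0$, $w_k$ and $\nu_k$. Since $w_k\ge-2$, we have for every $x\in\operatorname{Supp}\nu_k$

$$(9)\qquad \nu_k\{y/\operatorname{dist}(|x-y|,D_0)\ge3\rho_k\}\le(3p+2)\rho_k .$$

We translate so that $0\in\operatorname{Supp}\nu_k$. By (9), the sequence is tight and the supports are uniformly bounded. Let $\nu$ be the limit of a subsequence, and $Y$ its support.

By (9) again, any limit point $x$ of points $x_k\in\operatorname{Supp}\nu_k$ satisfies $|x-y|\in D_0$ for all $y\in Y$. This applies in particular to every $x\in Y$. Extend $W^0$ to a bounded continuous function, locally constant near $D_0$. Then $w_k\ge W^0-\rho_k$ for large $k$, so $Q_{W^0}(\nu)\le0$.

By Step 1 we may assume, after an isometry, that $A\subset Y$. By (R2) with $\{t_k\}=A$, every limit point $x$ belongs to $S$. Thus $\operatorname{Supp}\nu_k\subset S+B_r$ for large $k$, a contradiction. ∎

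### III.2. Droplets.

For $\theta>0$ and radial $\eta\in C_b^1(\mathbb R^N)$, let

$$F(u)=\theta\int u^p+Q_{|x|^2+\eta}(u).$$

The next lemma says that the Barenblatt profile persists under small perturbations $\eta$. A related $L^1$ estimate is used in [12].

LEMMA III.2. — *Let $p>1$, $\bar m>0$ and $\varepsilon>0$. For each sufficiently small $\theta$ there is $\eta^*>0$ with the following property. If $\|\eta\|_{C^1}\le\eta^*$, there exist $\mu\in\mathbb R$ and a continuous radial $U\ge0$ of mass $\bar m$, with $\{U>0\}=B_R$, such that $R,|\mu|,|F(U)|\le\varepsilon$ and*

$$(10)\qquad F(u)\ge F(U)+\mu\tau-\varepsilon\tau^2,\qquad\tau=\int u-\bar m,$$

*for all $u\ge0$ in $L^p$ with bounded support. If $\tau=0$, equality holds only for the translates of $U$. The numbers $R$ and $\mu$ depend continuously on $\eta$.*

*Proof.* — Write $\theta=\varsigma^{2+N(p-1)}$. The substitution $u=\varsigma^{-N}\tilde u(\cdot/\varsigma)$ turns $F$ into $\varsigma^2$ times the functional with $\theta=1$ and perturbation $\varsigma^{-2}\eta(\varsigma\,\cdot)$. It is therefore enough to treat $\theta=1$, with $\varepsilon$ replaced by a constant $C(N,p,\bar m)$.

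If $u$ has mass $m$ and center of mass $0$, then $Q_{|x|^2}(u)=2m\int|x|^2u$. The direct method gives a minimizer $U$ of $F$ among radial functions of mass $\bar m$. It satisfies

$$U=g(\psi),\qquad \psi=k-2\bar m|x|^2-2\eta*U,\qquad g(y)=(y^+/p)^{1/(p-1)} .$$

The mass constraint gives $|k-k_0|\le2\bar m\eta^*$, where $k_0>0$ is the value of $k$ for $\eta=0$. For small $\eta^*$, the function $\psi$ is thus $C^1$-close to $k_0-2\bar m|x|^2$. It vanishes on a single sphere $|x|=R$, and its radial derivative is at most $-c<0$ in a fixed annulus around this sphere.

Let $\varpi=1+|x|^2$. There are $s_0>0$ and $C$, independent of $\eta$, such that

$$(11)\qquad \int\varpi\,\big[g(\psi+s\varpi)-g(\psi-s\varpi)\big]\,dx\le Cs\qquad(0\le s\le s_0).$$

Indeed, the integrand vanishes outside a fixed ball. Outside the annulus we use that $g$ is locally Lipschitz away from $0$. In the annulus we take $\psi$ as radial variable and use the monotonicity of $g$.

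Let $h=u-U$ and $\varphi=\psi+s\varpi\operatorname{sgn}h$. The convex conjugate $j^*(y)=\sup_{t\ge0}(ty-t^p)$ has derivative $g$. From $u^p\ge\varphi u-j^*(\varphi)$ and $U^p=\psi U-j^*(\psi)$ we get

$$u^p-U^p-\psi h\ge s\varpi|h|-s\varpi\,|g(\varphi)-g(\psi)| .$$

By (11), the integral $\mathcal B$ of the left side satisfies $\mathcal B\ge s\int\varpi|h|-Cs^2$.

We may assume that $u$ is centered. With $\mu=k+2\int|x|^2U$, we have the identity

$$F(u)-F(U)-\mu\tau=\mathcal B+2\tau\int|x|^2h+Q_\eta(h).$$

Suppose first that $|\tau|\le\min(\bar m,s_0/4)$, so that $\|h\|_{L^1}\le3\bar m$. Take $s=2|\tau|+b\|h\|_{L^1}$, where $b=\min\big(\frac{s_0}{6\bar m},\frac1{4C}\big)$. For $\eta^*\le b/4$ we obtain

$$(12)\qquad F(u)-F(U)-\mu\tau\ge\frac b4\|h\|_{L^1}^2-8C\tau^2 .$$

For the other values of $\tau$, (10) follows, with a larger constant, from $F(u)\ge-\eta^*(\bar m+\tau)^2$.

The equality case follows from (12). Applied to two perturbations, (12) also gives $\|U-U'\|_{L^1}^2\le C\|\eta-\eta'\|_{L^\infty}$. Hence $\eta*U$ depends continuously on $\eta$ in the uniform norm, and so do $k$, $R$ and $\mu$. ∎

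## IV. PROOF OF THEOREM I.1

### IV.1. Construction of the kernel.

*Step 1: The scales.* We apply Proposition II.1. Once $L_n$ and $L_{n+1}$ are chosen, Section III.1 applies with $P=L_{n+1}\cup\{0\}$ and provides $D_0$, $c^0$, $\bar m_a$ and $\gamma$. We omit the index $n$ when no confusion can arise. We make the following choices, in this order.

(a) We take $r\le\frac12$ such that the elements of $D_0$ are more than $8r$ apart.

(b) We take $\rho=\rho_n\le r/3$ small enough for Proposition II.1 and Lemma III.1, with $\rho\,(\#L_n+1)\le\gamma$. If $n\ge2$ we also require $\rho_n\le\rho'_{n-1}$, where $\rho'_{n-1}$ is defined in (e).

(c) Given numbers $\mu_a$, $a\in L_n$, and $\bar m_*\ge0$, put $\mu_*=0$ and consider the system

$$(13)\qquad \mu_i+2\sum_jc_{ij}\bar m_j=0,\qquad c_{ii}=1,\qquad c_{ij}=c^0_{ij}+\xi_i+\xi_j\quad(i\ne j),$$

which is linear in $\xi$. For $\mu=0$ and $\bar m_*=0$, its only solution is $\xi=0$. Indeed, multiplying by $\bar m_i\xi_i$ and summing gives $\sum_{a\ne b}\bar m_a\bar m_b(\xi_a+\xi_b)^2=0$. So $\xi=0$ on $L_n$, and then $\xi_*=0$.

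We may therefore take $\varepsilon\le\min(\gamma,\rho)$ such that, whenever $|\mu_a|\le\varepsilon$ and $\bar m_*\le\varepsilon$, the system has a unique solution, and $|c_{ij}-c^0_{ij}|\le\rho/4$. We also require $\varepsilon\sum_{a\in L_n}(1+\bar m_a)\le\rho/2$.

(d) We take $\theta=\theta_n$ and $\eta^*\le\rho/4$ from Lemma III.2, for this $\varepsilon$ and for both values of $\bar m_a$.

(e) Let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty[$. We take $\rho'_n\le\rho_n$ such that $\eta^0_n(x)=-|x|^2\chi(|x|/\rho_n')$ has $C^1$ norm at most $\eta^*/2$. We shall place $L_{n+2}$ in $B_{\rho'_n/4}$.

When this has been done for all $n$, we take the intervals $J_{ab}$ of Proposition II.1. Note that $\rho_n\to0$.

*Step 2: The kernel of level $n$.* We introduce parameters $R_a\in[0,\rho_n/2]$ for $a\in L_n$, and, at each level, parameters $c'_{ij}=c'_{ji}\in[c^0_{ij}-\rho_n/2,\ c^0_{ij}+\rho_n/2]$ for $i\ne j$. For $a\in L_n$ and $b\in L_n\cup L_{n+1}$, $b\ne a$, let

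$$\tilde J_{ab}=J_{ab}+[-R_a-R_b,\ R_a+R_b],\qquad \tilde J_{a0}=\big[\,|a|-2\rho,\ |a|+2\rho\,\big].$$

Let $\phi(s)=e^{-1/s}$ for $s>0$, and $\phi(s)=0$ otherwise. To each $d\in D_0$ we attach a function $V_d$ as follows:

- $V_0(s)=1+s^2+\eta_n^0(s)$;
- $V_d=1$ if $d\in D(P)$;
- $V_d(s)=c'_{aj}+\phi(s-\max\tilde J_{ab})+\phi(\min\tilde J_{ab}-s)$ if $d=|a-b|$, where $a\in L_n$, $b\in S\setminus\{a\}$ and $j$ is the index of $b$.

Let $0\le\chi_d\le1$ be smooth, equal to $1$ for $|s-d|\le2\rho$ and to $0$ for $|s-d|\ge3\rho$. We set

$$W_n=\sum_d\chi_dV_d+\frac2\rho\Big(1-\sum_d\chi_d\Big).$$

This function equals $1$ on $[0,\rho'_n]$. It is thus smooth on $\mathbb R^N$, and it depends continuously on the parameters in every $C^k$ norm. In the third case above, we have $W_n(s)\ge c'_{aj}$ for $|s-d|\le2r$, *with equality exactly on $\tilde J_{ab}$*. A penalty which vanishes exactly where a minimizer is allowed to live already appears in the example closing [13, Section II.4].

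*Step 3: Summing the levels.* Let $\Gamma_n\ge1$ bound $\|W_n\|_{C^n(\mathbb R^N)}$ for all values of the parameters. We also let it bound $\sum_{a\in L_n}(\|U_a\|_{L^1}+\|U_a\|_{L^p})$ for all droplets $U_a$ of mass $\bar m_a$ that Lemma III.2 can give at level $n$. Put $C_n=\theta_n(2\Gamma_n)^p+24\Gamma_n^3$. For $\sigma_n\in\,]0,\frac12]$, let

$$(14)\qquad \beta_n=\sigma_n^{p-2}\,\theta_n/\theta_{n+1}.$$

*Since $p>2$*, we can take $\sigma_n$ so small that

$$(15)\qquad \beta_n\le\min\Big(\frac12,\frac{\gamma_n}3\Big),\quad 4\beta_n\Gamma_{n+1}\le\eta_n^*,\quad 2\sigma_n\Gamma_{n+1}\le\varepsilon_n,\quad 2\beta_nC_{n+1}\le\rho_n .$$

This is the only use of that assumption. We define $w_n$ and $M_n$ by the series obtained by iterating

$$w_n=W_n+\beta_nw_{n+1},\qquad M_n=\sum_{a\in L_n}\bar m_a+\sigma_nM_{n+1}.$$

By (15), the first series converges in every $C^k$, uniformly in the parameters. Moreover $\|w_n\|_{C^1}\le2\Gamma_n$ and $4\le M_n\le2\Gamma_n$. Hence $\|\beta_nw_{n+1}\|_{C^1}\le\eta_n^*/2$, and $w_n$ satisfies (8) and $w_n\ge-2$. At level $n$ we put $\bar m_*=\sigma_nM_{n+1}\le\varepsilon_n$.

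All levels after $n$ lie in $B_{\ell_n/6}$. So $w_{n+1}$ equals a constant $w_{n+1}(\infty)$ on $[\ell_n/2,\infty[$.

*Step 4: Adjusting the parameters.* Given all the parameters, we apply Lemma III.2 at level $n$ with $\eta=\eta_n^0+\beta_nw_{n+1}$. This gives a functional $F_n$ and, for $a\in L_n$, a droplet $U_a$ of mass $\bar m_a$ with multiplier $\mu_a$. We solve (13). As new parameters we take the radii of the $U_a$ and the numbers $c_{ij}-\beta_nw_{n+1}(\infty)$.

This defines a continuous map of a countable product of compact intervals into itself. By the Schauder-Tychonoff theorem it has a fixed point, which we use from now on. Thus $\{U_a>0\}=B_{R_a}$, and (13) holds with $c_{ij}=c'_{ij}+\beta_nw_{n+1}(\infty)$ for $i\ne j$.

### IV.2. The minimizers.

On nonnegative functions in $L^1\cap L^p$, with no constraint on the mass, we consider

$$G_n(u)=\theta_n\int u^p+Q_{w_n}(u)+3\Big(\int u-M_n\Big)^2 .$$

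Since $w_n\ge-2$, this functional is coercive in $L^1\cap L^p$, and $G_n\ge-6M_n^2\ge-C_n$. We put

$$\omega_n=\beta_n\sigma_n^2,\qquad \mathsf e_n=\sum_{a\in L_n}\Big(F_n(U_a)-\frac12\mu_a\bar m_a\Big).$$

By (c), $|\mathsf e_n|\le\rho_n/2$.

*Step 1: Splitting of the energy.* Let $u$ be supported in $S+B_r$. We write $u=\sum_{a\in L_n}u_a+u_*$, where $u_a$ is supported in $B(a,r)$ and $u_*=\sigma_nv$ in $P+B_r$. Let $m_i=\bar m_i+\tau_i$ be the mass of $u_i$.

Within one $u_a$, we have $w_n\ge1+|x|^2+\eta$. Within $u_*$, we have $w_n\ge1+\beta_nw_{n+1}$. Between $u_i$ and $u_j$, $i\ne j$, the distances exceed $\ell_n/2$, and $w_n\ge c_{ij}$. By (14),

$$\theta_n\int u_*^p+\beta_nQ_{w_{n+1}}(u_*)=\omega_nG_{n+1}(v)-3\beta_n\tau_*^2 .$$

Therefore

$$(16)\qquad G_n(u)\ge\sum_aF_n(u_a)+\sum c_{ij}m_im_j+3\Big(\sum\tau_i\Big)^2-3\beta_n\tau_*^2+\omega_nG_{n+1}(v).$$

We insert (10). The terms linear in $\tau$ cancel by (13), and the constant terms add up to $\mathsf e_n$. In the quadratic terms, replacing $c$ by $c^0$ costs at most $\gamma|\tau|^2$, and $\varepsilon,3\beta_n\le\gamma$. So (7) gives

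$$(17)\qquad G_n(u)\ge\mathsf e_n+\gamma|\tau|^2+\omega_nG_{n+1}(v).$$

*Step 2: The candidates.* For $t\in X$ we define $u_n^t$ by iterating

$$u_n^t=\sum_{a\in L_n}U_a(\cdot-x_a(t))+\sigma_nu_{n+1}^t .$$

By (15) the series converges in $L^1\cap L^p$, uniformly in $t$. Its sum has mass $M_n$ and $L^p$ norm at most $2\Gamma_n$, so $G_n(u_n^t)\le C_n$.

The droplet $a\in L_k$ lies in $B(a,\rho_k)$. Those of level $n+1$ have diameter at most $\rho_{n+1}\le\rho_n'$, and those of later levels lie in $B_{\rho_n'/2}$. Also $|x_a(t)-x_b(t)|\in J_{ab}$. Thus, for $u=u_n^t$, the three lower bounds on $w_n$ used in Step 1 are equalities, and $\tau=0$. Hence

$$(18)\qquad G_n(u_n^t)=\mathsf e_n+\omega_nG_{n+1}(u_{n+1}^t)\le\rho_n .$$

*Step 3: The candidates are minimizers.* Let $\Omega$ be either $\mathbb R^N$ or a ball containing the support of $u_n^t$. Suppose that $u$ minimizes $G_n$ among functions supported in $\Omega$; such a $u$ exists when $\Omega$ is a ball. Let $m=\int u$.

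By (18), $G_n(u)\le\rho_n$. This forces $m\ge1$, because $M_n\ge4$. It follows that $Q_{w_n}(u)\le\rho_nm^2$ and $\theta_n\int u^p\le3m^2$. On $\{u>0\}$ the Euler equation gives

$$p\theta_nu^{p-1}+2w_n*u=\frac1m\Big(p\theta_n\int u^p+2Q_{w_n}(u)\Big)\le(3p+2)m .$$

So Lemma III.1 applies to $u/m$, and after an isometry $u$ satisfies (16) and (17). Letting the ball $\Omega$ increase, we find

$$\inf G_n\ge\mathsf e_n+\omega_n\inf G_{n+1}.$$

By (18), the numbers $\Delta_n=G_n(u_n^t)-\inf G_n\in[0,2C_n]$ satisfy $\Delta_n\le\omega_n\Delta_{n+1}$. By (15), $\Delta_n\le\omega_k\Delta_{k+1}\le\rho_k$ for every $k\ge n$. Hence $\Delta_n=0$.

*Step 4: There are no other minimizers.* Let $u$ minimize $G_n$. By Step 3, after an isometry, $\tau=0$ and all the inequalities leading to (17) are equalities. So $u_a=U_a(\cdot-x_a)$ for some points $x_a$, and $v$ minimizes $G_{n+1}$.

For $a\ne b$ in $L_n$, the distances between points of the two droplets fill the open interval of center $|x_a-x_b|$ and radius $R_a+R_b$. Equality in (16) puts this interval inside $\tilde J_{ab}$, that is,

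$$(19)\qquad |x_a-x_b|\in J_{ab}.$$

The same argument applies to $v$ and yields droplets with centers $x_b$, $b\in L_{n+1}$. We must check that their labels agree with those of level $n$. Being connected, the droplet $b$ lies in a single ball $B(\pi(b),r)$ with $\pi(b)\in P$. By (19) at level $n+1$ and by (a), we have $|\pi(b)-\pi(b')|=|b-b'|$ for all $b,b'\in L_{n+1}$. By (R1), $\pi(b)=b$. Equality in (16) now gives (19) for $a\in L_n$ and $b\in L_{n+1}$ as well.

We start from $n=1$ and iterate. The mass left after $n$ steps is at most $\varepsilon_n$, which tends to $0$. By Proposition II.1 iii), the minimizers of $G_1$ are exactly the isometric images of the functions $u_1^t$, $t\in X$.

Suppose that an isometry $g$ carries $u_1^t$ to $u_1^{t'}$. The components of the positivity sets are the droplets, and those of mass $1$ are exactly the ones centered on $A_1$. So $g$ preserves $A_1$, and $g$ is the identity. The balls $B(a,\rho_k)$, $a\in L_k$, $k\ge1$, are disjoint, so $x(t)=x(t')$ and $t=t'$.

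Thus $t\mapsto u_1^t$ induces a continuous bijection from the compact space $X$ onto the metric space of minimizers modulo $\mathcal G$. It is a homeomorphism, and no minimizer has a nontrivial symmetry.

*Step 5: Conclusion.* Let $w=w_1$, $M=M_1$, $k=M^{2-p}/\theta_1$ and $C=\max(3,\sup w)$. Let $\chi_1\in C_c^\infty$ be radial, with $0\le\chi_1\le1$, and equal to $1$ on all differences of points of the supports of the $u_1^t$. We set

$$f=2k\,(C-w)\,\chi_1\ \ge0 .$$

If $u$ has mass $\alpha$, then

$$\mathcal E(u)\ge\int u^p+kQ_w(u)-kC\alpha^2=\frac{G_1(Mu)}{\theta_1M^p}-3k(1-\alpha)^2-kC\alpha^2,$$

with equality for $u=u_1^t/M$. Hence $\mathcal M$ is the set of minimizers of $G_1$, divided by $M$. The same inequality gives

$$I_\alpha\ge I_1+kC(1-\alpha^2)-3k(1-\alpha)^2,\qquad I_{1-\alpha}\ge-k(C+2)(1-\alpha)^2 .$$

For $\frac12\le\alpha<1$ we deduce

$$I_\alpha+I_{1-\alpha}-I_1\ge k(1-\alpha)\big[2C\alpha-5(1-\alpha)\big]>0 .$$

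By symmetry this is (S.2), and Theorem I.1 is proved. ∎

## V. THE CASE $p\le2$

### V.1. Proof of Theorem I.2, part 1).

We may replace $f$ by its even part. By (S.2), $I_1<0$. Every $u\in\mathcal M$ satisfies

$$(20)\qquad pu^{p-1}=(f*u-\mu)^+,\qquad \mu=-2I_1+(2-p)\int u^p\ \ge\ \mu_0:=-2I_1>0 .$$

Choose $s\in\,]1,q[$ with $1/s<p-1$. Then $f\le\mu_0/2+f_1$, where $f_1=f1_{\{f>\mu_0/2\}}\in L^s$.

*Step 1: $\mathcal M$ is bounded in $L^\infty$.* It is bounded in $L^1\cap L^p$. Suppose that it is bounded in $L^a$, $a\ge p$. If $a\ge s'$, then (20) gives the $L^\infty$ bound. Otherwise (20) and Young's inequality give a bound in $L^b$, where $(p-1)/b=1/a+1/s-1$. We have

$$\frac1a-\frac1b=\frac{1-1/s-(2-p)/a}{p-1}\ge\frac{p-1-1/s}{p-1}>0,$$

so the process stops after finitely many steps.

*Step 2: The supports have bounded diameter.* Let $\varepsilon>0$. By the compactness in [13, Theorem II.1], there is $R$ such that every $u\in\mathcal M$, suitably translated, has mass at most $\varepsilon$ outside $B_R$. For $|x|\ge R+R'$, Hölder's inequality and Step 1 give

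$$f*u(x)\le\mu_0/2+C\varepsilon^{1/s'}+C\|f_1\|_{L^s(|y|\ge R')} .$$

This is less than $\mu_0$ for $\varepsilon$ small and $R'$ large. By (20), every minimizer has a translate supported in a fixed closed ball $B$.

*Step 3: Conclusion.* Let $u,v$ be minimizers supported in $B$, and $h=u-v$. We add the inequality $\int(pu^{p-1}-f*u)(v-u)\ge0$ to the one obtained by exchanging $u$ and $v$. Since $p\le2$, Step 1 gives

$$c\|h\|_{L^2}^2\le p\int(u^{p-1}-v^{p-1})h\le Q_f(h).$$

Convolution with $f\in L^1_{loc}$ is a compact self-adjoint operator on $L^2(B)$. Let $\Pi$ be the projection on its eigenspaces with eigenvalue at least $c/2$. It has finite rank $d$, and $\|h\|_{L^2}\le C\|\Pi h\|_{L^2}$.

Each quotient of $\mathcal M$ is therefore a Lipschitz image of a subset of $\mathbb R^d$. Its Hausdorff dimension is at most $d$, and this bounds its topological dimension [8, Chapter VII]. ∎

### V.2. Proof of Theorem I.2, part 2).

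We use finitely many droplets, together with the following lemma.

LEMMA V.1. — *Let $X$ be a nonempty finite-dimensional compact metric space. There is a finite family of continuous maps $\xi_a:X\to\mathbb R^2$, separating points and containing the zero map $\xi_o$, with the following property. If $y_o=0$ and $y_a-y_b\in Z_{ab}:=(\xi_a-\xi_b)(X)$ for all $a,b$, then there is $t\in X$ with $y_a=\xi_a(t)$ for all $a$.*

Let us first deduce the theorem. By Lemma II.1 there are admissible triples $(A,L,\{0\})$ with $L$ arbitrarily large. Repeating some of the maps if necessary, we index them by $L$.

We carry out Section IV for this single level, with $\beta=0$, $\bar m_*=0$, and $J_{ab}$ equal to the whole interval in (3). The droplets do not depend on the parameters, and neither (14) nor $p>2$ is needed. In (17), the last term is replaced by $\theta\int u_*^p\ge0$. We obtain a radial kernel $w$ such that the minimizers of $G$ are exactly the functions

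$$(21)\qquad \sum_{a\in L}U_a(\cdot-x_a),\qquad \big|\,|x_a-x_b|-|a-b|\,\big|\le\rho\quad\text{for all }a,b .$$

We identify $\mathbb R^2$ with the span of $e_1,e_2$, and multiply the $\xi_a$ by a common factor so that $|\xi_a|\le\rho/2$. For $a\ne b$, let $\Sigma_{ab}=a-b+Z_{ab}+\bar B_{R_a+R_b}$. Let $V\ge0$ be smooth, bounded and even, with zero set exactly $\bar B_\rho\cup\bigcup\Sigma_{ab}$. We replace $w$ by $w+V$.

The configurations $x_a=a+\xi_a(t)$ give $Q_V=0$. So the new minimizers are the functions (21) for which $Q_V=0$.

For such a function, the ball $x_a-x_b+\bar B_R$, with $R=R_a+R_b$, lies in the zero set of $V$. By (a) and connectedness, it lies in $\Sigma_{ab}$ or in $-\Sigma_{ab}$. For one choice of sign, the point $z=\pm(x_a-x_b)-(a-b)$ thus satisfies $z+\bar B_R\subset Z_{ab}+\bar B_R$. Comparing distances to the plane $\mathbb R^2$ shows that $z$ lies in this plane. Considering the point $z+Re_3$ then shows that $z\in Z_{ab}$.

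The three signs attached to a triangle agree. Otherwise, summing around the triangle, twice one of its sides would be at most $3\rho$. Hence all the signs agree. By Lemma V.1, up to $\mathcal G_0$ we have $x_a=a+\xi_a(t)$ for some $t\in X$.

An element of $\mathcal G_0$ relating two of these minimizers preserves the labels, by (a) and (R1). It is therefore the identity, and the two values of $t$ coincide. So the minimizers modulo $\mathcal G_0$ form a space homeomorphic to $X$. Step 5 of Section IV.2, applied to $w+V$, gives the kernel $f$ and (S.2).

*Proof of Lemma V.1.* — By the Menger-Nöbeling theorem [8, Chapter V], we may assume $X\subset[0,1]^d$ with $d\ge2$. Kolmogorov's theorem [11] states that every continuous function on this cube has the form $\sum_{l=0}^{2d}\Phi_l\big(\sum_{k=1}^d\varphi_{lk}(t_k)\big)$, with continuous functions of one variable.

We apply it to $\operatorname{dist}(\cdot,X)$. This gives a list $h_1,\dots,h_J$ of continuous functions on the cube, starting with the $d$ coordinates and ending with $\operatorname{dist}(\cdot,X)$. Each later member is a continuous function of one earlier member, or the sum of two earlier members. Put $h_0=0$, and take the maps $\xi_{ik}=(h_i,h_k)$, $0\le i,k\le J$, restricted to $X$.

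Let $(y_{ik})$ satisfy the constraints, with $y_{00}=0$. The vectors $y_{i0}$ and $y_{ik}-y_{0k}$ are horizontal, the vectors $y_{0k}$ and $y_{ik}-y_{i0}$ are vertical, and $y_{ii}$ lies on the diagonal. Hence $y_{ik}=(a_i,a_k)$ for some numbers $a_i\in h_i(X)$.

If $h_k=\varphi(h_i)$, then $y_{ik}$ lies on the graph of $\varphi$, so $a_k=\varphi(a_i)$. If $h_l=h_i+h_k$, then $y_{lk}-y_{i0}$ lies on the diagonal, so $a_l=a_i+a_k$. By induction $a_i=h_i(t)$ for all $i$, where $t=(a_1,\dots,a_d)$. Finally $a_J\in h_J(X)=\{0\}$, so $t\in X$. ∎
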